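# Counterfactual Co-Embedding and the Computational Value of Weak Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-embedding methods complete a matrix by learning a free embedding for each of its $N$ rows together with a shared embedding of its columns. Learning the two jointly can be much harder than learning the column embedding alone. In this paper, we show that weakly predictive row features remove this difficulty, and we determine how much they help. Let the column embeddings come from any class of complexity $C$, accessed through a linear optimization oracle. Given noisy features with signal strength $\rho$, our algorithm uses polynomially many oracle calls and $O((N+C/\rho^2)/\varepsilon^2)$ entries to come within $\varepsilon$ of the best bounded model built on the *noise-free* embeddings. This holds for every sampling distribution and every convex Lipschitz loss. For rows with a fixed number of latent types, we show that the minimax excess risk from $m$ entries and $q$ oracle calls is of order

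$$\min\left\{1,\ \sqrt{\frac1m\Big(N+\frac{C}{\rho^2+(\ln q)/N}\Big)}\right\},$$

where $\rho$ is the smallest canonical correlation between types and features. The lower bound is unconditional.

## Introduction

A partially observed matrix with row features offers two sources of information: the rows share a low-dimensional structure, and the features say something about each row's place in it. Guo (2017) proposed to exploit both by making a factorization model and a feature-based prediction model share one label embedding. That paper argues that predictive side information on only one side should lower the distribution-free sample complexity. This raises a general question. When does weak side information help, and by how much?

Counting parameters does not answer it. Suppose the column embeddings belong to a class of complexity $C$, such as trees or networks applied to column descriptions. At fixed rank and accuracy, a joint search over row and column embeddings needs about $N+C$ entries, with or without weak features. But an algorithm for fitting the column class does not provide one for the joint search. Fitting each row separately avoids the search and needs about $NC$ entries. Substituting the features for the row embeddings also avoids it, but a feature with correlation $\rho$ explains only a $\rho^2$ fraction of the variance.

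In this paper, we show that the value of weak side information is computational. Our results are as follows.

1. We reduce co-embedding to linear optimization over the column class, for every class. The reduction needs $O(N+C/\rho^2)$ entries at fixed accuracy and norm, and it competes with the true embeddings (Theorem 1).
2. For rows with finitely many types and every weak feature channel, we find the optimal trade-off among samples, side information and oracle calls, up to constants (Theorem 2). Features of strength $\rho$ are worth $e^{\Theta(\rho^2N)}$ oracle calls.
3. For an explicit class with a polynomial-time oracle, the dependence on $\rho$ is optimal among all polynomial-time algorithms, assuming that noisy 3-XOR is hard (Proposition 3).

The algorithm never uses a row's features to predict that row. It runs an online learner under two counterfactual values of each feature, and learns from the row's entries how to mix the two runs. It reads the real features only when the row is finished, and uses them for later rows.

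## Related Work

**Matrix Completion** Inductive methods use features to constrain the row or column space (Xu, Jin, and Zhou 2013). Guarantees for inexact features are given by Chiang, Hsieh, and Dhillon (2015), Guo (2017), and Yang and Ma (2026). These works treat linear models. When the columns are $L$ unstructured labels, max-norm minimization already learns from $O(N+L)$ entries without features (Srebro and Shraibman 2005). Our results matter when the columns have structure and no such convex program is available.

**Shared Embeddings** Joint empirical risk minimization over a shared representation is statistically efficient (Baxter 2000; Maurer, Pontil, and Romera-Paredes 2016; Aliakbarpour et al. 2024). Alquier, Mai, and Pontil (2017) process tasks one at a time, as we do with rows, but maintain exponential weights over all representations. Bairaktari et al. (2023) give efficient algorithms for shared sparse features, together with computational separations. We know of no earlier reduction from the joint problem to single-task optimization with additive sample complexity for arbitrary classes and distributions.

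**Side Information and Computation** Efficient completion of third-order tensors is believed to need about $N^{3/2}$ entries (Barak and Moitra 2016). Montanari and Richard (2014) showed that side information helps in tensor PCA. The closest work to ours is that of Yu and Xi (2022), who complete low-rank tensors from nearly linearly many uniform samples, given a vector in each mode that is not orthogonal to any latent factor. Li and Ng (2026) use an estimated subspace. Their side information may be deterministic, while ours must have independent noise. In return, we allow any column class, sampling distribution and labels. Our binary feature model is the advice model of Ghoshal, Makarychev, and Makarychev (2024) and Cohen-Addad et al. (2024), who study approximation algorithms for constraint satisfaction.

Our underlying online learner is the random-playout forecaster of Cesa-Bianchi and Shamir (2011) and Rakhlin, Shamir, and Sridharan (2012). The new ingredient is its counterfactual use with delayed features.

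## Approach

**Notation** We write $[N]=\{1,\dots,N\}$ and $(u)_+=\max(u,0)$. The $\epsilon_t$ are independent fair signs. There are $m$ training entries, and $n=m+1$. The relation $\asymp_K$ denotes equality up to factors depending only on $K$.

### Co-Embedding with Weak Side Information

An entry is a triple $(i,\omega,y)$ with row $i\in[N]$, column $\omega$ in an arbitrary set $\Omega$, and label $y$. The learner receives $m$ independent entries from an unknown distribution $P$ and predicts the label of a fresh one. The loss $\ell(\cdot,y)$ is convex and 1-Lipschitz on $\mathbb R$. The risk is $\mathcal L(g)=\mathbb E_P\,\ell(g(i,\omega),y)$, assumed finite for $g=0$.

**Column Embeddings** Let $\mathcal F=-\mathcal F$ be a class of functions $\Omega\to[-1,1]$. An *oracle call* supplies columns $\omega_t$ and real weights $w_t$, and returns

$$H(w)=\sup_{f\in\mathcal F}\sum_t w_tf(\omega_t).$$

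For binary classifiers, this is the value of weighted empirical risk minimization. The function $H$ is convex, and 1-Lipschitz in each coordinate. We say that $\mathcal F$ has *complexity* $C\ge1$ if, for all columns and weights,

$$\mathbb E\sup_{f\in\mathcal F}\sum_t\epsilon_tw_tf(\omega_t)\le\sqrt C\,\|w\|_2. \tag{1}$$

Standard bounds give $C=O(\ln|\mathcal F|)$ for finite classes and $C=O(\text{VC dimension})$ for binary classes.

**Row Features** Row $i$ has one feature vector $x_i\in\mathbb R^d$, drawn once from a law that depends on the row. The vectors $x_1,\dots,x_N$ are independent of each other and of the entries. Thus $P$ may depend arbitrarily on the feature *laws*, but not on the realized noise.

The learner need not know these laws. It needs only a bound on their spread. Let $v\ge1$ be a random variable with finite mean $\bar v$. We call $v$ an *envelope* of an integrable variable $x$ if $\theta=\mathbb Ex/\bar v$ lies in $[-1,1]$ and every convex Lipschitz function $\varphi$ satisfies

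$$\mathbb E\varphi(x)\le\frac{1+\theta}2\,\mathbb E\varphi(v)+\frac{1-\theta}2\,\mathbb E\varphi(-v). \tag{2}$$

**Proposition 1** *The variable $v$ is an envelope of $x$ in each of these cases:*

*(a) $|x|\le1$ and $v=1$;*

*(b) $4\,\mathbb E(|x|-t)_+\le\mathbb E(v-t)_+$ for all $t\ge0$;*

*(c) $\mathbb Ex^2\le1$ and $\Pr(v>t)=\min(1,16/t^2)$ for $t>0$.*

*Proof:* Case (a) is the definition of convexity.

In case (b), taking $t=0$ gives $|\theta|\le1/4$, so both weights in (2) exceed $1/4$. Hence (2) holds for the functions $(x-t)_+$ and $(-x-t)_+$ with $t\ge0$. It holds with equality for affine functions. Every convex Lipschitz function is an affine function plus a nonnegative mixture of these hinges.

In case (c), $\mathbb E(|x|-t)_+\le\min(1,1/(4t))$. Also $\mathbb E(v-t)_+$ equals $8-t$ for $t\le4$ and $16/t$ for $t\ge4$. So (b) applies. ■

**The Benchmark** Fix $v$, a signal scale $\rho\in(0,1]$ and a norm bound $B$. Call a coordinate $a\in[d]$ *admissible* if, in every row, $v$ is an envelope of $x_{ia}$ and

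$$\mathbb E x_{ia}=\rho z_{ia}\quad\text{for some } z_{ia}\in[-1,1].$$

The $z_{ia}$ are the unobserved row embeddings. For example, $x_{ia}$ may be a sign that agrees with a hidden sign $z_{ia}$ with probability $(1+\rho)/2$. We assume that some coordinate is admissible, but the learner need not know which. It competes with the class $\mathcal G_B$ of models

$$g(i,\omega)=\sum_{j=1}^k\lambda_j\,z_{ia_j}\,f_j(\omega),\qquad\sum_j|\lambda_j|\le B, \tag{3}$$

where $k$ is arbitrary, each $a_j$ is admissible and $f_j\in\mathcal F$. This is the prediction model of Guo (2017), with general column embeddings and with the features replaced by their noise-free values.

### Theoretical Analysis

Let $v_1,\dots,v_N$ be independent copies of $v$, and let $(i_t,\omega_t)$ be drawn independently from $P$. Define

$$\mathcal R_n=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^n v_{i_t}\epsilon_tf(\omega_t).$$

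For $v=1$, this is the ordinary Rademacher complexity of the column class.

**Theorem 1** *There is a randomized learner that makes $4dn^2$ oracle calls and polynomially many other operations, and whose prediction $\hat y$ on a fresh entry satisfies, for every $P$,*

$$\mathbb E\,\ell(\hat y,y)\le\inf_{g\in\mathcal G_B}\mathcal L(g)+B\sqrt{\frac Nn}+\frac B\rho\left(\mathcal R_n+\bar v\,\frac{1+\sqrt{2\ln d}}{\sqrt n}\right).$$

The proof is in the next section. By (1), $\mathcal R_n\le\sqrt{C\,\mathbb Ev^2/n}$. For features in $[-1,1]$, excess risk $\varepsilon$ is therefore reached with

$$m=O\left(\frac{B^2}{\varepsilon^2}\Big(N+\frac{C+\ln d}{\rho^2}\Big)\right). \tag{4}$$

The cost per row depends on neither $\rho$ nor $\mathcal F$.

If the features satisfy only $\mathbb Ex_{ia}^2\le1$, then (4) holds with $C(1+\ln N)$ in place of $C$. To see this, use Proposition 1(c) and split $v$ at $T=4\sqrt N$. For any probability vector $p$,

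$$\mathbb E\Big(\sum_ip_iv_i^2\Big)^{1/2}\le\big(\mathbb E\min(v,T)^2\big)^{1/2}+\sqrt N\,\mathbb E(v-T)_+=4\sqrt{1+\ln N}+4 .$$

**The Value of a Channel** We now determine which side information is useful. Suppose row $i$ has an unknown type $\tau_i\in[K]$, and its feature is drawn from $Q_{\tau_i}$. The *channel* $Q=(Q_1,\dots,Q_K)$ is known and has a finite alphabet. The benchmark is the best model $g(i,\omega)=f_{\tau_i}(\omega)$ with $f_1,\dots,f_K\in\mathcal F$. Labels lie in $[-1,1]$, and the loss is $|\hat y-y|$.

Let $\mathcal E^*$ be the minimax expected excess risk of learners that access $\mathcal F$ only through at most $q$ oracle calls. Their other computation is unrestricted. The worst case is over $\Omega$, classes of complexity $C$, type assignments and distributions $P$.

To measure the channel, let $\tau$ be uniform and $x\sim Q_\tau$. Define

$$G_{\tau\tau'}=\sum_x\frac{Q_\tau(x)Q_{\tau'}(x)}{\sum_{\tau''}Q_{\tau''}(x)},\qquad\rho_Q=\sqrt{\lambda_{\min}(G)}.$$

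For $u\in\mathbb R^K$, put $\phi_u(x)=\mathbb E[u_\tau\mid x]$. Bayes' rule gives

$$\mathbb E[\phi_u(x)\mid\tau]=(Gu)_\tau,\qquad\mathbb E\phi_u(x)^2=u^\top Gu/K. \tag{5}$$

Thus $\rho_Q$ is the smallest canonical correlation between type and feature.

**Theorem 2** *Let $K\ge2$ and let $Q$ be any channel with $\rho_Q\le1/(2K)$. If $m\ge N\ln N$ and $(2Kn)^6\le q\le e^N$, then*

$$\mathcal E^*\asymp_K\min\left\{1,\ \sqrt{\frac1m\Big(N+\frac{C}{\rho_Q^2+(\ln q)/N}\Big)}\right\}.$$

*The lower bound also holds for an oracle that returns a maximizing function.*

Three consequences are worth stating.

- At $q=e^N$, the rate is $\sqrt{(N+C)/m}$ for every weak channel. Side information matters only when computation is limited.
- With polynomial $q$ and $\rho_Q=0$, sharing saves at most a logarithmic factor over the $NC$ entries needed to fit the rows separately. We have $\rho_Q=0$ exactly when the laws $Q_\tau$ are linearly dependent. For instance, a bit with means $0$, $1/2$ and $1$ under three types is informative about every pair of types, yet it does not improve the worst-case rate.
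- A sign observed correctly with probability $(1+\rho)/2$ has $\rho_Q=\rho$. The hard instances below then have comparators in $\mathcal G_1$. Rescaling the labels shows that (4) has the optimal dependence on $B,\varepsilon,N,C$ and $\rho$ in this regime, even against learners allowed $e^{\rho^2N}$ calls.

*Proof of the upper bound:* Predicting zero has excess risk at most 1. For the other term we consider two cases.

*Case 1: $\rho_Q^2\ge(\ln q)/N$.* Set $\rho=\rho_Q$. Transform each feature into $K$ coordinates $\phi_{u^a}(x)$, where $u^a$ is the $a$-th column of $\rho G^{-1}$. By (5), coordinate $a$ has mean $\rho\mathbf 1[\tau=a]$ under $Q_\tau$, and $\mathbb E\phi_{u^a}^2\le1/K$.

Let $Y=|\phi_{u^a}(x)|$, with $a$ and $\tau$ independent and uniform, and put $v=1+4K^2Y$. For each fixed $a$, $\tau$ and $t\ge0$,

$$4\,\mathbb E_{Q_\tau}(|\phi_{u^a}|-t)_+\le4K^2\,\mathbb E(Y-t)_+\le\mathbb E(v-t)_+ .$$

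So $v$ is an envelope by Proposition 1(b), and $\mathbb Ev^2=O(K^3)$. The benchmark $\sum_a\mathbf 1[\tau_i=a]f_a(\omega)$ lies in $\mathcal G_K$. Theorem 1 gives the claim with $4Kn^2\le q$ calls.

*Case 2: $\rho_Q^2<(\ln q)/N$.* We discard the features and use pure noise in their place, following the soft-covering idea of Wyner (1975). Set $\rho^2=(\ln q)/(2N)$. Generate $K$ groups of $d'=\lceil Kn\sqrt q\rceil$ feature coordinates, all consisting of fair signs. Run the learner of Theorem 1 with $d=Kd'$, $v=1$ and $B=K$. It makes at most $8K^2n^3\sqrt q\le q$ calls.

Compare this with a planted law, under which one uniformly chosen coordinate of each group $a$ has mean $\rho\mathbf 1[\tau_i=a]$ in row $i$. Conditional on these choices, Theorem 1 applies. Since $\ln d\le\ln q=2\rho^2N$, it gives the claimed rate under the planted law.

The likelihood ratio of a group is an average of $d'$ independent variables with mean 1 and second moment at most $(1+\rho^2)^N\le\sqrt q$. The divergence of the planted law from the pure-noise law is therefore

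$$\chi^2\le\big(1+1/(Kn)\big)^K-1\le2/n.$$

The learner's predictions are at most $B/\rho$ in absolute value, by (8) below. So its excess loss is at most $2B/\rho$ in absolute value, and changing the law costs at most $(2B/\rho)\sqrt{2/n}$. This is within the claimed rate. ■

*Proof of the lower bound:* Let $u$ be an eigenvector of $G$ for $\rho_Q^2$, scaled so that $\|u\|_\infty=1$. Draw the types independently and uniformly. Put $U_i=u_{\tau_i}$ and $\pi_i=\mathbb E[U_i\mid x_i]$. Then $\mathbb E|U_i|\ge1/K$, and $\mathbb E\pi_i^2\le\rho_Q^2$ by (5).

In both constructions below, $P$ is uniform over rows and columns. The label is a sign with mean $\delta U_if^*(\omega)$, for a sign-valued $f^*\in\mathcal F$ and some $\delta\in(0,1]$. We may clip predictions to $[-1,1]$, so that the loss is $1-y\hat y$. Comparing with the model $\operatorname{sign}(U_i)f^*(\omega)$, where $\operatorname{sign}(0)=1$, shows that the expected excess risk is at least

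$$\delta\big(1/K-\mathbb E[U_if^*(\omega)\hat y]\big), \tag{6}$$

where $(i,\omega)$ is the test pair.

*The cost of the rows.* Take a single column, $\mathcal F=\{1,-1\}$ and $f^*=1$. Replace the $m_i$ training labels of the test row by fair signs. The relative entropy is at most $m_i\delta^2$. By Pinsker's and Jensen's inequalities, $\mathbb E[U_i\hat y]$ changes by at most $\delta\sqrt{2m/N}$.

After the replacement, $\hat y$ depends on $\tau_i$ only through $x_i$. Hence $\mathbb E[U_i\hat y]\le\mathbb E|\pi_i|\le1/(2K)$. Choosing $\delta=\sqrt{N/(2m)}/(4K)$ makes (6) at least $\delta/(4K)$, which is of order $\sqrt{N/m}$.

*The cost of the columns.* Let $\kappa>0$ be a sufficiently small constant depending on $K$, and put $\gamma=\rho_Q^2+(\ln q)/N$. If $C<(\ln q)/\kappa$, then $C/\gamma\le N/\kappa$ and the first construction suffices. Otherwise set

$$\delta^2=\kappa\min\{1,C/(m\gamma)\},\qquad R=\sqrt C-1\ge\sqrt C/2.$$

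Take a finite $\Omega$ so large that the $n$ sampled columns are distinct except with probability $1/(10K)$. Draw $f^*$ uniformly from $\{\pm1\}^\Omega$, and let

$$\mathcal F_0=\{f\in[-1,1]^\Omega:\|f\|_2\le R\},\qquad\mathcal F=\mathcal F_0\cup\{f^*,-f^*\}.$$

By Cauchy–Schwarz, the left side of (1) is at most $(R+1)\|w\|_2$. So $\mathcal F$ has complexity $C$. The oracle breaks ties in favor of $\mathcal F_0$.

Consider a simulated run of the learner in which the oracle for $\mathcal F_0$ answers all calls. Regard each query as a vector $w\in\mathbb R^\Omega$. The support function of an intersection of two norm balls is the infimal convolution of the dual norms. We can therefore choose $w=w'+w''$ with

$$\max_{f\in\mathcal F_0}\langle w,f\rangle=\|w'\|_1+R\|w''\|_2 .$$

The real and simulated runs agree unless some simulated query satisfies

$$|\langle w'',f^*\rangle|>R\|w''\|_2. \tag{7}$$

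Condition on the learner's input and coins, and suppose the sampled columns are distinct. This fixes all simulated queries. Since $f^*$ is uniform, the training labels are fair signs whatever the types are. So the $U_i$ remain independent, with means $\pi_i$. Given the $U_i$ as well, the coordinates of $f^*$ are independent. Their means are $\delta y_tU_{i_t}$ at training columns and zero elsewhere.

Let $W_i=\sum_{t:i_t=i}y_tw''(\omega_t)$, summed over training entries, and let $D=\max_im_i$. Then $\sum_iW_i^2\le D\|w''\|_2^2$. The conditional mean of $\langle w'',f^*\rangle$ satisfies

$$\Big|\delta\sum_i\pi_iW_i\Big|\le\delta\Big(\sum_{t=1}^m\pi_{i_t}^2\Big)^{1/2}\|w''\|_2 .$$

Apply Hoeffding's lemma first to $f^*$ and then to the $U_i$. It shows that $\langle w'',f^*\rangle$ is sub-Gaussian about this mean, with variance proxy $(1+\delta^2D)\|w''\|_2^2$.

By Markov's inequality, $\sum_t\pi_{i_t}^2\le20K\rho_Q^2m$ except with probability $1/(20K)$. Since $m\ge N\ln N$, a Chernoff bound gives $D\le c_Km/N$ except with probability $1/(20K)$, for a constant $c_K$. On these two events, and for small $\kappa$, the mean is at most $R\|w''\|_2/2$ in absolute value, and

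$$1+\delta^2D\le\kappa(1+c_K)\,C/\ln q .$$

A union bound shows that (7) occurs for some query with conditional probability at most

$$2q\exp\Big(-\frac{\ln q}{32\kappa(1+c_K)}\Big)\le\frac1{10K}.$$

When the columns are distinct, $f^*(\omega)$ at the test column is a fair sign independent of the types and of the simulated prediction. The real prediction differs from the simulated one by at most 2. Therefore

$$\mathbb E[U_if^*(\omega)\hat y]\le\frac1{10K}+2\Big(\frac1{20K}+\frac1{20K}+\frac1{10K}\Big)=\frac1{2K}.$$

So (6) is at least $\delta/(2K)$. The larger of the two lower bounds has the claimed order. ■

## Learning Algorithm

We first describe the idea for one binary feature. An online learner for $\mathcal F$ can compete with the models $x_if(\omega)/\rho$. If the loss gradients on row $i$ are independent of $x_i$, such a model has the same expected linearized loss as $z_if(\omega)$. Predicting with $x_i$ would destroy this independence.

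We therefore run the learner under both values of $x_i$, with the same gradients. A mixture of the two runs with weights $(1\pm\rho z_i)/2$ has the same expected gain as the real run. The only unknown in this mixture is the scalar $z_i$, which we learn within the row.

**Counterfactual Playouts** Fix a sequence of $n$ entries with $i_1\le\dots\le i_n$, of which $n_i$ lie in row $i$. The pairs $(i_t,\omega_t)$ are known in advance, and the labels arrive in order. Let $r_s\in[-1,1]$ be the negative loss subgradient at an earlier step $s$. At step $t$, in row $i=i_t$, define for each coordinate $a$ and real numbers $\xi,e$ the weights

$$w^{t,a}_s(\xi,e)=\begin{cases}x_{i_sa}\,r_s&i_s<i,\\ \xi\,r_s&i_s=i,\ s<t,\\ \xi\,e&s=t,\\ \xi\,\epsilon_s&i_s=i,\ s>t,\\ v_{i_s}\epsilon_s&i_s>i.\end{cases}$$

Finished rows carry their real features, the current row carries the counterfactual value $\xi$, and future rows carry copies of the envelope.

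A *playout* draws fresh signs $\epsilon_s$, fresh copies $v_j$ of $v$, and an independent $v^*$ with the size-biased law $\mathbb E\psi(v^*)=\mathbb E[v\psi(v)]/\bar v$. For $\sigma=\pm1$ it computes

$$\frac{H(w^{t,a}(\sigma v^*,1))-H(w^{t,a}(\sigma v^*,-1))}{2v^*}\in[-1,1].$$

This takes four oracle calls. Let $p^\sigma_{ta}$ be the average over $n$ independent playouts, and set

$$A=\frac{\bar v}\rho\ge1,\qquad b_{ta}=A\,\frac{p^+_{ta}+p^-_{ta}}2,\qquad c_{ta}=\frac{p^+_{ta}-p^-_{ta}}2 .$$

For every $\zeta\in[-1,1]$,

$$|c_{ta}|\le1,\qquad|b_{ta}+\zeta c_{ta}|\le A. \tag{8}$$

The same bounds hold for a single playout. The first is the reason the cost per row does not depend on $\rho$.

---

**Algorithm 1** Counterfactual Co-Embedding

**Input:** sorted pairs $(i_t,\omega_t)$, and $B$, $\rho$, $v$.

**Initialization:** $\alpha$ uniform on $[d]$, and $\eta=A^{-1}\sqrt{2(\ln d)/n}$.

**For** each row $i$, in increasing order:

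1. Set $\zeta_a=0$ for all $a$.
2. **For** each step $t$ in row $i$:
   - Compute $h_{ta}=b_{ta}+\zeta_ac_{ta}$ for all $a$, and predict $\hat y_t=B\sum_a\alpha_ah_{ta}$.
   - Read $y_t$ and choose $r_t\in-\partial\ell(\hat y_t,y_t)$.
   - Update $\alpha_a\propto\alpha_a\exp(\eta r_th_{ta})$.
   - Replace $\zeta_a$ by the projection of $\zeta_a+r_tc_{ta}/\sqrt{n_i}$ onto $[-1,1]$.
3. Read $x_i$.

---

The guarantee requires no distribution on the entries.

**Proposition 2** *Fix any sorted sequence of entries, and let $M=\mathbb E\,H\big((v_{i_t}\epsilon_t)_t\big)$. For every $g\in\mathcal G_B$, Algorithm 1 satisfies*

$$\mathbb E\sum_{t=1}^n\big[\ell(\hat y_t,y_t)-\ell(g(i_t,\omega_t),y_t)\big]\le B\Delta,$$

*where $\Delta=M/\rho+\sqrt{Nn}+A\sqrt n\,(1+\sqrt{2\ln d})$.*

*Proof:* Fix an admissible coordinate $a$ and a function $f\in\mathcal F$. We omit the subscript $a$ from $z$, $w$, $b$, $c$, $p$ and $h$. We first show that

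$$\mathbb E\sum_tr_t\big(z_{i_t}f(\omega_t)-\hat y_t/B\big)\le\Delta. \tag{9}$$

*Step 1: independence.* Let $\mathcal H_i$ be the history just before $x_i$ is read. It determines $r_t$ for every step in row $i$, and it is independent of $x_i$. Consequently,

$$\rho\,\mathbb E\sum_tr_tz_{i_t}f(\omega_t)=\mathbb E\sum_tr_tx_{i_ta}f(\omega_t)\le\mathbb E\,H\big((x_{i_ta}r_t)_t\big). \tag{10}$$

*Step 2: the two counterfactual runs.* Let $\mathbb E'$ denote expectation over fresh playout variables only. Define $M_i=\mathbb E'H(w)$, where $w_s=x_{i_sa}r_s$ if $i_s<i$ and $w_s=v_{i_s}\epsilon_s$ otherwise. Then $M_1=M$, and the right side of (10) is $\mathbb EM_{N+1}$. If row $i$ is empty, then $M_{i+1}=M_i$.

Otherwise, let row $i$ occupy steps $t_0,\dots,t_1$. Define

$$\Phi_t(\xi,e)=\mathbb E'H(w^t(\xi,e)),\qquad\Psi^\sigma_t(e)=\mathbb E_v\Phi_t(\sigma v,e).$$

Write $\tilde p^\sigma_t,\tilde b_t,\tilde c_t$ for the means of $p^\sigma_t,b_t,c_t$ over the playouts at step $t$. By the definition of $v^*$,

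$$\bar v\,\tilde p^\sigma_t=\tfrac12\big(\Psi^\sigma_t(1)-\Psi^\sigma_t(-1)\big).$$

Since $\Psi_t^\sigma$ is convex and $|r_t|\le1$,

$$\Psi^\sigma_t(r_t)\le\tfrac12\big(\Psi^\sigma_t(1)+\Psi^\sigma_t(-1)\big)+\bar v\,r_t\tilde p^\sigma_t .$$

The average on the right equals $\Psi^\sigma_{t-1}(r_{t-1})$ when $t>t_0$. When $t=t_0$ it equals $M_i$, because the random signs absorb $\sigma$. Summing over the row gives, for both values of $\sigma$,

$$\Psi^\sigma_{t_1}(r_{t_1})\le M_i+\bar v\sum_{t=t_0}^{t_1}r_t\tilde p^\sigma_t. \tag{11}$$

*Step 3: reading the feature.* The function $\varphi(\xi)=\Phi_{t_1}(\xi,r_{t_1})$ is convex, Lipschitz and determined by $\mathcal H_i$. Moreover, $M_{i+1}=\varphi(x_{ia})$. Apply (2) with $\theta=\rho z_i/\bar v$, and then (11):

$$\mathbb E[M_{i+1}\mid\mathcal H_i]\le\sum_{\sigma=\pm1}\frac{1+\sigma\theta}2\,\Psi^\sigma_{t_1}(r_{t_1})\le M_i+\rho\sum_{t=t_0}^{t_1}r_t(\tilde b_t+z_i\tilde c_t).$$

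Summing over the rows and using (10), we obtain

$$\mathbb E\sum_tr_tz_{i_t}f(\omega_t)\le\frac M\rho+\mathbb E\sum_tr_t(\tilde b_t+z_{i_t}\tilde c_t). \tag{12}$$

*Step 4: passing to the actual predictions.* Given the past, $b_t+z_{i_t}c_t$ is an average of $n$ independent variables in $[-A,A]$. Its expected absolute deviation from its mean is at most $A/\sqrt n$. Since $|r_t|\le1$, removing the tildes in (12) costs at most $A\sqrt n$.

In row $i$, the variable $\zeta$ follows projected gradient ascent from zero, with step size $n_i^{-1/2}$ and gradients $r_tc_t\in[-1,1]$. Its regret against any fixed point of $[-1,1]$ is at most $\sqrt{n_i}$ on every sequence (Zinkevich 2003). Hence

$$\sum_tr_t(b_t+z_{i_t}c_t)\le\sum_tr_th_t+\sum_i\sqrt{n_i}\le\sum_tr_th_t+\sqrt{Nn}.$$

Finally, $\alpha$ follows exponential weights with gains in $[-A,A]$. Its regret against any coordinate is at most $A\sqrt{2n\ln d}$ on every sequence (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Thus

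$$\sum_tr_th_t\le\sum_tr_t\hat y_t/B+A\sqrt{2n\ln d}.$$

This proves (9).

Since $\mathcal F=-\mathcal F$, we may take $\lambda_j\ge0$ and $\sum_j\lambda_j=B$ in (3), adding two cancelling terms if necessary. Multiply (9) for each pair $(a_j,f_j)$ by $\lambda_j$ and sum. The proposition follows from the subgradient inequality

$$\ell(\hat y_t,y_t)-\ell(g(i_t,\omega_t),y_t)\le r_t\big(g(i_t,\omega_t)-\hat y_t\big).\quad■$$

*Proof of Theorem 1:* Add the test pair to the $m$ training entries. Sort by row, breaking ties uniformly at random. Run Algorithm 1 up to the test position and output its prediction there. This takes at most $4dn^2$ oracle calls.

The output does not use the test label, so it equals the prediction made at that position in a complete run on all $n$ labeled entries. By exchangeability, the test position is uniform given the sorted sequence, and it is independent of the features and playouts. The expected excess risk is therefore $1/n$ times the expected regret. Apply Proposition 2 and use $\mathbb EM=n\mathcal R_n$. ■

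An approximate oracle suffices. If its additive error is at most $n^{-1/2}$, clip each playout value to $[-1,1]$. Since $v^*\ge1$, each value changes by at most $n^{-1/2}$, and $\Delta$ increases by at most $A\sqrt n$.

## Application to an Explicit Class

Theorem 1 gives a polynomial-time learner whenever the oracle runs in polynomial time. Theorem 2 leaves open whether explicit knowledge of $\mathcal F$ always permits a better dependence on $\rho$. We show that it does not, under a standard type of hardness assumption.

Let the columns be pairs $(j,k)\in[N]^2$. Let $\mathcal F$ consist of the functions $f(j,k)=\langle\mathbf a_j,\mathbf b_k\rangle$, where all the vectors have Euclidean norm at most 1. The oracle is a semidefinite program. By Grothendieck's inequality, $\mathcal F$ lies in twice the convex hull of the rank-one sign matrices (see Srebro and Shraibman 2005). There are at most $4^N$ of these, so $C=O(N)$.

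Each row has a sign as its type. The channel reveals the sign with probability $\rho^2$ and erases it otherwise, so $\rho_Q=\rho$.

**Noisy 3-XOR Hypothesis** Let $s\in\{\pm1\}^{3N}$ be uniform. A planted sample consists of independent uniform indices $a,b,c\in[3N]$ and the label $s_as_bs_c$, flipped with probability $1/10$. For every fixed $\beta>0$, no randomized polynomial-time algorithm distinguishes $N^{3/2-\beta}$ planted samples, with constant advantage, from samples with fair labels. This is a decision form of the random XOR hypothesis (Feige 2002; Barak and Moitra 2016).

**Proposition 3** *Fix $\beta>0$ and let $N^{-1/4+\beta}\le\rho\le1/4$. For this class and channel, $O(N/(\rho^2\varepsilon^2))$ entries suffice for expected excess risk $\varepsilon$ in polynomial time. Under the hypothesis, no polynomial-time learner guarantees expected excess risk $1/2$ from $m\le N/(4\rho^2)$ entries.*

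*Proof:* The upper bound is the construction in Case 1 of Theorem 2, which needs only $\rho_Q>0$.

For the lower bound, we use XOR samples to simulate $n$ uniform entries with noisy labels $z_i\mu_j\nu_k$, where $z,\mu,\nu$ are uniform sign vectors.

Choose the set $S$ of revealed rows and their signs. Assign each entry to $S$ with probability $|S|/N$, and draw the indices of the assigned entries uniformly from $S\times[N]^2$. Their column pairs are the edges of a random bipartite multigraph on $N+N$ vertices. With probability $1-o(1)$, we have $|S|\le N/2$ and there are at most $N/2$ edges. The graph is then subcritical, so with probability $1-o(1)$ all its components have size at most $T=O(\ln N)$.

Assign distinct XOR variables to the unrevealed rows and to the components, including isolated vertices. For $i\notin S$, let $z_i$ be its variable. Let each $\mu_j$ and $\nu_k$ be the variable of its component, multiplied by an independent fair sign that we draw ourselves. Then $(z,\mu,\nu)$ is uniform and independent of $S$ and the graph. On an edge, the component variable cancels in $\mu_j\nu_k$. So we can generate the labels of all entries in revealed rows.

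For the remaining entries, accept an XOR sample $(a,b,c)$ with probability $J/T^2$, where $J\le T^2$ counts the triples $(i,j,k)$ with $i\notin S$ whose variables are $(a,b,c)$. Output one of these triples uniformly, and multiply the label by the two signs drawn for $j$ and $k$. The accepted triples are uniform and have the correct label law. The acceptance probability is $\Omega(1/T^2)$, and $m\le N^{3/2-2\beta}$. So $N^{3/2-\beta}$ XOR samples suffice with probability $1-o(1)$.

Run the learner and clip its prediction to $[-1,1]$. In the planted case, the model $z_i\mu_j\nu_k$ has risk $1/5$, so the expected test loss is at most $7/10+o(1)$. With fair XOR labels, it is at least $1-\rho^2-o(1)\ge15/16-o(1)$, since the test label is an independent fair sign unless its row is revealed. Accepting with probability equal to half the test loss contradicts the hypothesis. ■

## Conclusion

In this paper, we showed that weak side information on one side of a matrix reduces co-embedding to linear optimization over the other side, for every embedding class and sampling distribution. For finitely many row types, the resulting sample complexity is optimal up to constants, and the side information enters only through its smallest canonical correlation.

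The method requires feature noise that is independent of the observed entries, and it reruns Algorithm 1 for each prediction. Attaining the same rate with a predictor that makes no oracle calls after training remains open.
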